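# Recursive approximation of the sample quantile: space versus smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

An i.i.d. sample of size $n$ is read once by a recursive procedure which stores $O(S)$ numbers of $O(\log n)$ bits, where $S\le\sqrt n$. It is asked how closely such a procedure can reproduce the sample quantile. On a known interval around the quantile, the density is assumed to be bounded, bounded away from zero, and Hölder continuous with known exponent $p-1\in[0,1]$. A distance of order $n^{-3/4}S^{-1/2}+(nS)^{-2p/(2p+1)}$ is achieved with any prescribed probability less than one. For $S\le n^{\kappa}$ with $\kappa<1/2$, this order is shown to be optimal if $p\ge 3/2$, and optimal up to a factor $\log^{3/4}n$ otherwise. The first term cannot be avoided even if the distribution is known to be uniform.

*AMS classification:* Primary 62G30; secondary 62G20, 62L20, 68W27.

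*Key words and phrases:* Recursive quantile estimation, order statistics, limited memory, rate of convergence, lower bounds.

## 1 Introduction

Let $Y_1,Y_2,\dots$ be independent random variables with a common continuous distribution function $G$, and fix $\alpha\in(0,1)$. The standard estimate of the $\alpha$-quantile $q_\alpha$ of $G$ is the order statistic

$$\xi_n=Y_{k:n},\qquad k=\lceil n\alpha\rceil .$$

Kohler, Krzyżak and Walk (2014) contrast the space used by $\xi_n$ with that used by the procedure of Robbins and Monro (1951). They recall that refined recursions (Tierney (1983), Polyak and Juditsky (1992)) have the same limit law as $\xi_n$ if the density is positive and Hölder continuous at $q_\alpha$. In their Remark 1 they observe, for an importance sampling estimate, that smoothness can be traded for space.

Agreement of limit laws concerns only the scale $n^{-1/2}$. We ask how close a recursive estimate can come to $\xi_n$ itself, and at what rate smoothness replaces space in this task.

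By a *recursive estimate with $B$ bits* we mean

$$Z_n=f(M_n),\qquad M_t=f_t(M_{t-1},Y_t)\quad(t=1,\dots,n).$$

Here $M_0$ is fixed, the states $M_t$ belong to a set of at most $2^B$ elements, and $f,f_1,\dots,f_n$ are arbitrary measurable functions.

We show that if $G$ has smoothness $p\in[1,2]$ and a density bounded above and below near $q_\alpha$, then $O(S\log n)$ bits, $S\le\sqrt n$, suffice to make $|Z_n-\xi_n|$ at most of order

$$r_n(S)=n^{-3/4}S^{-1/2}+(nS)^{-2p/(2p+1)}. \tag{1}$$

For $S\le n^\kappa$, $\kappa<1/2$, we prove that the first term is necessary up to a constant and the second up to a logarithmic factor. With a bounded number of registers, the optimal exponent therefore rises from $2/3$ at $p=1$ to $3/4$ at $p=3/2$, and then stays there. The value $3/4$ is the exponent of the remainder in the representation of $\xi_n$ due to Bahadur (1966) and Kiefer (1967).

The closest earlier results concern arbitrary data presented in random order. Munro and Paterson (1980) find the exact median in one pass with high probability by storing about $\sqrt n$ observations. Guha and McGregor (2009) prove that rank error $\Delta$ requires space of order $(n/\Delta^3)^{1/2}$, up to a logarithmic factor. McGregor and Valiant (2012) attain rank error $n^{1/3+o(1)}$ with a constant number of registers. In our setting this is a distance $n^{-2/3+o(1)}$, so the case $p=1$ of (1) agrees with what is known. For each $p>1$, (1) is smaller by a power of $n$, and the lower bound of Guha and McGregor no longer applies. In stochastic approximation, Chen, Keilbar and Wu (2025) linearize an averaged recursion for Lipschitz densities, with a remainder bound of order $n^{-2/3}$ up to logarithms at the best step size. We know of no earlier lower bound for smooth or for known distributions.

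Several ingredients are borrowed. The device of following the sample quantile through ever shorter final blocks comes from McGregor and Valiant (2012). Interpolation between stored markers appears in Jain and Chlamtac (1985). As in Guha and McGregor (2009), our lower bounds let the late observations select which part of the early data matters. We combine this with a hypercube of densities (cf. Tsybakov (2009)). Lemma 1 is a variant of the multiscale information argument of Braverman, Garg and Woodruff (2020).

We write $G_t$ and $\mu_t$ for the empirical distribution function and the empirical measure of $Y_1,\dots,Y_t$. Logarithms are natural, also in the entropy $H$ and the mutual information $I$. For $1\le p\le2$ and $C>1$, let $\mathcal G(p,C)$ consist of all continuous distribution functions which have on $[0,1]$ a density $g$ with

$$1/C\le g(y)\le C,\qquad |g(y)-g(z)|\le C|y-z|^{p-1}\qquad(y,z\in[0,1]),$$

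and which satisfy $q_\alpha\in[\eta,1-\eta]$, where $\eta=\min\{\alpha,1-\alpha\}/C$. Thus $[0,1]$ plays the role of a known neighborhood of the quantile.

Section 2 contains the estimate and the results. The proofs follow in Sections 3 and 4.

## 2 Main results

The estimate keeps a table of approximate ranks on $8S$ cells of a window. After each block of observations, the window and the cells are halved. The earlier observations in a cell are divided between its halves with the help of the new block.

Let $1\le S\le\sqrt n$ be an integer and let $\lambda\ge4$ be a constant. Put

$$w=\min\{n^{-1/2},\,S(nS)^{-2/(2p+1)}\},$$

and let $J$ be the largest integer with $2^{-J}\ge\lambda^4w$. We take $n$ so large that $J\ge1$. For $0\le j\le J$ set

$$e_j=2^{-j}/8,\qquad h_j=e_j/S,\qquad v_j=3^{J-j}4^{-J}\lambda^{-4}.$$

Block $j$ consists of the times $s_{j-1}<t\le s_j$, where $s_{-1}=0$, $s_J=n$ and

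$$s_j=\lceil 1/u_j\rceil,\qquad u_j=v_j\left(\lfloor 1/(nv_j)\rfloor+2\right)\qquad(0\le j<J).$$

These times are increasing by (5) below. Let $N_j(y)$ be the number of observations in block $j$ which do not exceed $y$. Let $P_j$ denote piecewise linear interpolation on the grid $h_j\mathbb Z\cap[0,1]$.

Set $T_0=P_0N_0$. For $j\ge1$ we obtain $T_j$ from

$$T_{j-1}+P_jN_j+\frac{s_{j-1}}{s_j-s_{j-1}}\,(P_j-P_{j-1})N_j \tag{2}$$

by rounding the values on this grid to the nearest multiple of $1/J$ and interpolating linearly.

The function $T_j$ is defined on $[0,1]$, but it is computed only on a window $W_j$ of length $2^{-j}$. We start with $W_0=[0,1]$. For $j<J$, let $z_j$ be the smallest of the nine multiples $y$ of $e_j$ in $W_j$ with $T_j(y)\ge\alpha s_j$. If there is none, let $z_j$ be the right end point of $W_j$. Then $W_{j+1}$ is the interval $[z_j-2e_j,z_j+2e_j]$, shifted by the least amount needed to lie in $W_j$. Its end points are multiples of $h_j$, so the next table on $W_{j+1}$ requires only grid values in $W_{j+1}$.

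Finally, $Z_n$ is the smallest minimizer of $|T_J(y)-\alpha n|$ over $y\in W_J$.

**Theorem 1** *Let $\alpha,\delta\in(0,1)$, $p\in[1,2]$ and $C>1$. There are constants $\lambda,c_1,n_0$, depending only on these parameters, such that for $n\ge n_0$ and $1\le S\le\sqrt n$ the above estimate satisfies*

$$\sup_{G\in\mathcal G(p,C)}\mathbf P\{|Z_n-\xi_n|>c_1\,r_n(S)\}\le\delta .$$

*It is a recursive estimate with at most $c_0S\log n$ bits, where $c_0$ is an absolute constant. For given $S$, the whole sequence $Z_n$, $n\ge\max\{n_0,S^2\}$, can be computed without knowledge of the sample size by a single recursion which uses $O(S\log^3t)$ bits at time $t\ge2$.*

The next theorem applies to all recursive estimates, including those which know $n$ in advance.

**Theorem 2** *Let $\alpha\in(0,1)$, $p\in[1,2]$, $C>1$ and $\kappa\in(0,1/2)$. There are constants $c_2>0$ and $n_0$ such that the following holds for $n\ge n_0$, for $\log n\le B\le n^\kappa$, and for every recursive estimate $Z_n$ with $B$ bits.*

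*a) If $G$ is the uniform distribution on $[0,1]$, then*

$$\mathbf P\left\{|Z_n-\xi_n|>c_2\,n^{-3/4}(B/\log n)^{-1/2}\right\}\ge 1/20 .$$

*b) For some $G\in\mathcal G(p,C)$,*

$$\mathbf P\left\{|Z_n-\xi_n|>c_2\,(nB)^{-2p/(2p+1)}\right\}\ge 1/20 .$$

**Remark 1.** Let $S\le n^\kappa$ with $\kappa<1/2$, and let $B$ be of order $S\log n$. The first term of (1) is the larger one exactly when $S\ge n^{(3-2p)/(4p-2)}$, which always holds for $p\ge3/2$. In this case the two theorems match up to constants. Otherwise $p<3/2$, and they differ by a factor of order at most $\log^{2p/(2p+1)}n\le\log^{3/4}n$. We do not determine the power of the logarithm in that range.

**Remark 2.** Let $p\ge3/2$. Recursive estimates with $B_n$ bits and

$$Z_n-\xi_n=o_{\mathbf P}(n^{-3/4})\quad\text{for all }G\in\mathcal G(p,C) \tag{3}$$

exist *if and only if* $B_n/\log n\to\infty$. For sufficiency, apply Theorem 1 with $S\to\infty$ and let $\delta$ tend to zero slowly enough. For necessity, apply Theorem 2 a) along a subsequence on which $B_n/\log n$ is bounded. In particular, no version of the Robbins-Monro procedure which keeps a fixed number of quantities with $O(\log n)$ digits satisfies (3).

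**Remark 3.** The proof of Theorem 2 bounds an average over distributions which do not depend on the estimate. By conditioning on the random numbers used, the theorem extends to randomized estimates.

## 3 Proof of Theorem 1

In this section $c$ denotes constants which depend only on $\alpha$ and $C$ and may change from line to line. We choose first $\lambda$ and then $n_0$ sufficiently large. We abbreviate

$$\xi=\xi_n,\qquad h=h_J,\qquad \varepsilon=\frac1n\sqrt{h/v_J}+\sqrt{h/n}.$$

*The first step* collects properties of the parameters:

$$nh\ge\lambda^4/8,\qquad \varepsilon\le 6h/\lambda^2\le\sqrt{v_J},\qquad \varepsilon+h^p\le c\lambda^8r_n(S), \tag{4}$$

$$\frac1{s_{j-1}}-\frac1{s_j}\ge\frac{v_j}2\quad(1\le j\le J),\qquad \frac1{s_j}-\frac1n\le2v_j\quad(0\le j\le J). \tag{5}$$

Since $S\le\sqrt n$ and $p\ge1$, we have $w\ge S^{1/3}n^{-2/3}$. Moreover, $\lambda^4w/(8S)\le h\le\lambda^4w/(4S)$ and $v_J\ge\lambda^4w^2$. Hence $nh\ge\lambda^4/8$ and $n^2hv_J\ge\lambda^8/8$, which gives $\varepsilon\le6h/\lambda^2$. We also have $\sqrt{v_J}=8Sh/\lambda^2$. The last part of (4) follows from the upper bound on $h$, from $h/v_J\le1/(Sw)$, and from the fact that $1/(n\sqrt{Sw})$ is the larger of the two terms in (1).

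Put $u_J=1/n$. For $j<J$ we have $v_j<u_j-1/n\le2v_j$. Since $v_{j-1}=3v_j$, it follows that $u_{j-1}-u_j>v_j$ for $1\le j\le J$. Furthermore, $u_j-u_j^2\le1/s_j\le u_j$. Because $n^2v_J\ge256$ and $v_0\le1/256$, we have $u_j^2\le2/n^2+8v_j^2\le v_j/6$. This proves (5).

*The second step* describes the sample near $\xi$. Given $\xi$, the observations below $\xi$ are distributed, up to order, as $k-1$ independent draws from $G$ conditioned on $(-\infty,\xi)$. The analogous statement holds for the $n-k$ observations above $\xi$. The variable $G(\xi)$ has the Beta$(k,n-k+1)$ distribution, so

$$\mathbf E\frac{k-1}{G(\xi)}=\mathbf E\frac{n-k}{1-G(\xi)}=n .$$

Therefore every interval $U\subseteq[0,1]$ of length $h_i$ whose position is a function of $\xi$ satisfies

$$\mathbf E\,\mu_n(U)\le 1/n+2Ch_i\le c\,h_i. \tag{6}$$

Let $A_1$ be the event that $|G(\xi)-\alpha|\le\lambda/\sqrt n$ and

$$|G_n(y)-\alpha-(G(y)-G(\xi))|\le c\lambda\sqrt{h/n}\,\left(1+|y-\xi|/h\right)\quad\text{for all }y\in h\mathbb Z\cap[0,1]. \tag{7}$$

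We claim that $\mathbf P(A_1^c)\le c/\lambda^2$. For the first condition this is Chebyshev's inequality. Fix a value of $\xi$ which satisfies that condition. For large $n$ it lies in $(0,1)$.

For each integer $l\ge1$, at most two grid points $y$ satisfy $(l-1)h\le|y-\xi|<lh$. The number of observations strictly between $\xi$ and such a point is binomial. Its mean is at most $clnh$, and differs from $n|G(y)-G(\xi)|$ by at most $c\lambda\sqrt n\,lh\le c\lambda l\sqrt{nh}$. Its fourth central moment is at most $c(lnh)^2$. So it deviates from its mean by more than $\lambda l\sqrt{nh}$ with probability at most $c/(\lambda^4l^2)$. Summing over $l$ and using $|k-n\alpha|\le1\le\sqrt{nh}$ proves the claim.

By (4) and (7), for large $\lambda$ we have on $A_1$

$$\frac{G_n(y)-\alpha}{y-\xi}\ge\frac1{2C}\qquad\text{for all }y\in h\mathbb Z\cap[0,1]\text{ with }|y-\xi|\ge h. \tag{8}$$

*The third step* bounds the error $E_j=T_j-s_jP_jG_{s_j}$ of the table. We show that for every point $y\in[0,1]$ which is a function of $\xi$,

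$$\mathbf E\,E_j(y)^2\le c\,(h_j/v_j+1)\le c\,n^2\varepsilon^2. \tag{9}$$

By (2) and induction, $E_j$ differs by at most $1/2$ from

$$\sum_{i=1}^j s_{i-1}\,(P_i-P_{i-1})\left(\frac{N_i}{s_i-s_{i-1}}-G_{s_{i-1}}\right).$$

At the point $y$, the $i$-th summand equals $\sum_ta_t\varphi(Y_t)$, where $\varphi(x)=((P_i-P_{i-1})1_{[x,\infty)})(y)$. The weights are $a_t=-1$ for $t\le s_{i-1}$, $a_t=s_{i-1}/(s_i-s_{i-1})$ in block $i$, and $a_t=0$ afterwards. By (5),

$$\sum_ta_t=0,\qquad \sum_ta_t^2=\left(\frac1{s_{i-1}}-\frac1{s_i}\right)^{-1}\le\frac2{v_i}.$$

We have $|\varphi|\le1$, and $\varphi$ vanishes outside a cell $U$ of length $h_{i-1}$ which contains $y$.

Given the order statistics, $y$ is fixed and the order of arrival is a uniform random permutation. With $\bar\varphi=\int\varphi\,d\mu_n$, the conditional second moment of the summand is therefore

$$\frac1{n-1}\sum_ta_t^2\cdot\sum_t(\varphi(Y_t)-\bar\varphi)^2\le\frac{4\mu_n(U)}{v_i}.$$

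Now (9) follows from (6), Minkowski's inequality and $h_i/v_i=(2/3)^{J-i}h/v_J$.

*The fourth step* shows that $\xi\in W_J$ with probability at least $1-c/\lambda^2$. Let $y$ be as in the third step. Given the order statistics, $G_{s_j}(y)$ is the mean of a sample drawn without replacement. Hence

$$\mathbf E\,(G_{s_j}(y)-G_n(y))^2\le 1/s_j-1/n\le2v_j .$$

From $1/s_j\le1/n+2v_j$, (9) and (4) we get

$$\mathbf E\,E_j(y)^2/s_j^2\le c\varepsilon^2+c\,(h_jv_j+v_j^2)\le c\,v_j.$$

If $y$ is a multiple of $e_j$, it follows that $\mathbf E\,(T_j(y)/s_j-G_n(y))^2\le c\,v_j$.

Let $A_2$ be the event that $|T_j(y)/s_j-G_n(y)|<e_j/(2C)$ for all $j<J$ and all multiples $y\in[0,1]$ of $e_j$ with $|y-\xi|\le8e_j$. For each $j$ there are at most 17 such points, so

$$\mathbf P(A_2^c)\le c\sum_{j<J}4^jv_j=c\lambda^{-4}\sum_{j<J}(3/4)^{J-j}\le c/\lambda^4 .$$

On $A_1\cap A_2$ we have $\xi\in W_0$. Suppose that $\xi\in W_j$. By (8), those of the nine test points with $y\le\xi-e_j$ satisfy $T_j(y)<\alpha s_j$, and those with $y\ge\xi+e_j$ satisfy $T_j(y)>\alpha s_j$. Thus $\xi-e_j<z_j<\xi+2e_j$, and so $\xi\in W_{j+1}$.

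*The fifth step* proves the error bound. Let $A_3$ be the event that

$$|E_J(y)|\le\lambda n\varepsilon\,(1+|y-\xi|/h)\quad\text{for all }y\in h\mathbb Z\cap[0,1].$$

By (9), $\mathbf P(A_3^c)\le\sum_{l\ge1}c/(\lambda l)^2\le c/\lambda^2$. Put

$$R(y)=T_J(y)/n-\alpha-(G(y)-G(\xi)).$$

On $A_1\cap A_3$ we have $|R(y)|\le c\lambda\varepsilon(1+|y-\xi|/h)$ at the grid points. Between them $T_J$ is linear, and $|P_JG-G|\le Ch^p$. Since $\varepsilon/h\le6/\lambda^2$, we obtain for large $\lambda$

$$|R(y)|\le c\lambda\varepsilon+Ch^p+\frac{|y-\xi|}{2C}\qquad(y\in[0,1]).$$

If $A_2$ holds as well, then $\xi\in W_J$. The definition of $Z_n$ then gives $|T_J(Z_n)/n-\alpha|\le|R(\xi)|$. Consequently

$$\frac{|Z_n-\xi|}C\le|G(Z_n)-G(\xi)|\le|R(Z_n)|+|R(\xi)|\le c\lambda\varepsilon+2Ch^p+\frac{|Z_n-\xi|}{2C}.$$

By (4), we have $|Z_n-\xi|\le c\lambda^9r_n(S)$ with probability at least $1-c/\lambda^2$. This probability is at least $1-\delta$ for large $\lambda$.

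*The sixth step* bounds the space. At a time $t$ in block $j$, the state consists of $W_j$, the grid values of $T_{j-1}$ in $W_j$, and the current counts at the $8S+1$ grid points of $W_j$. The table entries are multiples of $1/J$, and by (2) their modulus is at most $2(J+1)t$. Since $2^{-J}\ge w\ge1/n$, this takes $O(S\log n)$ bits.

To dispense with the sample size, we run the procedures for all $n$ in parallel and store equal states only once. Consider a time $t\ge2$ and the runs with $n\ge t$. All runs which are still in block $0$ have the same state.

The state of a run in block $j\ge1$ depends on $n$ only through $(J,j,u_{j-1})$. Indeed, $\lfloor1/(nv_{i-1})\rfloor=\lfloor\lfloor1/(nv_i)\rfloor/3\rfloor$, so this triple determines $s_0,\dots,s_{j-1}$. For such a run,

$$1/t<u_0\le1/n+2v_0\le2(3/4)^J,$$

hence $j\le J=O(\log t)$. Moreover, $u_{j-1}$ is a multiple of $v_{j-1}$ in $(1/t,\,1/t+2v_{j-1}]$, which leaves two values. So there are $O(\log^2t)$ states, each of $O(S\log t)$ bits. $\square$

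## 4 Proof of Theorem 2

The following lemma says, roughly, that $B$ bits can follow only about $B/\log n$ long sums at the same time.

**Lemma 1** *Let $U_1,\dots,U_N$ be independent. Let $M_t=f_t(M_{t-1},U_t)$ take at most $2^B$ values, with $M_0$ fixed. Let each $\varphi_t(U_t)$ be centered, with values in an interval of length one. Let $L_1,\dots,L_N\in\{0,1,2,\dots\}$ be deterministic labels, and put $X_i=\sum_{t:L_t=i}\varphi_t(U_t)$. Assume that for $Q$ consecutive powers of two $\ell\le N$, each label $i\ge1$ occurs at most $2\ell h$ times among any $\ell$ consecutive indices. Then*

$$\sum_{i\ge1}\mathbf E\left(\mathbf E\{X_i\mid M_N\}\right)^2\le 6NhB/Q .$$

*Proof.* Put $M_t=M_0$ for $t<0$ and $M_t=M_N$ for $t>N$, and let $F_i=\mathbf E\{X_i\mid M_N\}$. Fix one of the $Q$ values of $\ell$. For $-\ell<a<N$, let $X_{i,a}$ be the part of $X_i$ with $a<t\le a+\ell$, and set

$$D_{i,a}=\mathbf E\{X_{i,a}\mid M_a,M_{a+2\ell}\}.$$

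The variable $F_i$ is a function of $M_{a+2\ell}$ and of the $U_t$ with $t>a+2\ell$. Hence

$$\ell\,\mathbf EF_i^2=\sum_a\mathbf E\{F_iX_{i,a}\}=\mathbf E\Big\{F_i\sum_aD_{i,a}\Big\}.$$

We have $\mathbf E\{D_{i,a}\mid U_t,\,t\le a\}=\mathbf E\{X_{i,a}\mid M_a\}=0$. So the $D_{i,a}$ with $a$ in one residue class modulo $2\ell$ are orthogonal, and the Cauchy-Schwarz inequality gives

$$\ell^2\,\mathbf EF_i^2\le\mathbf E\Big(\sum_aD_{i,a}\Big)^2\le2\ell\sum_a\mathbf ED_{i,a}^2. \tag{10}$$

By Hoeffding's lemma, $\log\mathbf E\exp(\sum_iz_iX_{i,a})\le\ell h\sum_iz_i^2/4$ for all real $z_i$. Let $\mathcal K$ be the Kullback-Leibler divergence of the conditional law of $V=(U_t)_{a<t\le a+\ell}$ given $(M_a,M_{a+2\ell})$ from its unconditional law. The variational formula for the divergence yields

$$\sum_iz_iD_{i,a}\le\mathcal K+\ell h\sum_iz_i^2/4 .$$

The choice $z_i=2D_{i,a}/(\ell h)$ gives $\sum_iD_{i,a}^2\le\ell h\,\mathcal K$. Since $V$ is independent of $M_a$, the Markov property shows that

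$$\mathbf E\,\mathcal K=I(V;M_{a+2\ell}\mid M_a)=H(M_{a+2\ell}\mid M_a)-H(M_{a+2\ell}\mid M_{a+\ell}).$$

Let $\Phi(\ell)=\sum_{b=1}^{3N}H(M_b\mid M_{b-\ell})$. Each summand is nondecreasing in $\ell$, and $0\le\Phi\le3NB$. From (10) we obtain

$$\sum_i\mathbf EF_i^2\le2h\,(\Phi(2\ell)-\Phi(\ell)).$$

Summation over the $Q$ values of $\ell$ proves the lemma. $\square$

From now on, $c$ denotes constants which depend only on $\alpha$ and $\kappa$, and $n$ is sufficiently large. Put $\xi=\xi_n$ and $\nu=(1-2\kappa)/10$. In each part of the theorem we shall choose a width $h$ and an integer $m$ with

$$n^{3\nu}\le nh\le\sqrt n,\qquad n^{3\nu}\le m\le n/2. \tag{11}$$

We set $N=n-m$.

*The first step* introduces the distributions. Let $K=\lfloor\min\{\alpha,1-\alpha\}/(4h)\rfloor$, and divide $(\alpha-Kh,\alpha+Kh]$ into cells $(x_i,x_i+h]$, $1\le i\le2K$. Let $\sigma_1,\dots,\sigma_{2K}$ be independent uniform signs. Define

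$$g_\sigma(x_i+uh)=1+\beta\sigma_i\sin(2\pi u)\qquad(0<u\le1),$$

and $g_\sigma=1$ elsewhere on $[0,1]$. In part a) we take $\beta=0$. In part b) we take $\beta=a_0h^{p-1}$, where $a_0=\min\{1-1/C,\,1/(2\pi)\}$. Then $q_\alpha=\alpha$, $1/C\le g_\sigma\le C$, and

$$|g_\sigma(y)-g_\sigma(z)|\le\beta\min\{2,\,2\pi|y-z|/h\}\le|y-z|^{p-1}.$$

So all these distributions belong to $\mathcal G(p,C)$. Probabilities below include the average over $\sigma$.

Let $L_t=i$ if $Y_t$ lies in cell $i$, and write $Y_t=x_i+hU_t$ in that case. Otherwise let $L_t=0$, call $Y_t$ an *outer* observation, and put $U_t=0$. Let $\mathcal F$ be generated by all labels and all outer observations. Let $\mathcal F'$ be generated by all labels and the outer observations up to time $N$.

Every cell has probability $h$, so $\mathcal F$ is independent of $\sigma$. Given $\mathcal F$ and $\sigma$, the $U_t$ with $L_t\ge1$ are independent with densities $1+\beta\sigma_{L_t}\sin(2\pi u)$. In particular, $(\sigma,U_1,\dots,U_n,M_N)$ has the same conditional law given $\mathcal F$ as given $\mathcal F'$.

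We call the labels *regular* if both of the following conditions hold:

- Among any $\ell\ge n^{1-2\nu}$ consecutive indices, each label $i\ge1$ occurs between $\ell h/2$ and $2\ell h$ times.
- At least half of all labels, and at least half of the last $m$ labels, are zero.

Here $\ell h\ge n^\nu$ and $\mathbf P\{L_t=0\}\ge3/4$. By Chernoff's bound, the labels are regular with probability tending to one.

*The second step* locates $\xi$. Let $n_i$ be the number of observations in cell $i$, and let $m_i$ be the number of them with $t>N$. If $\xi$ lies in a cell, let $\iota$ be the index of that cell and $\rho$ the rank of $\xi$ within it. Put

$$u=\rho/n_\iota,\qquad x^*=x_\iota+hu .$$

These quantities are $\mathcal F$-measurable.

Given the labels, the event $\{\iota=i,\rho=r\}$ prescribes the number of outer observations to the left of the cells. Each outer observation lies there independently, with a probability bounded away from 0 and 1. The usual bound on binomial point probabilities therefore gives, for regular labels,

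$$\mathbf P\{\iota=i,\rho=r\mid L_1,\dots,L_n\}\le\frac c{\sqrt n},\qquad \mathbf P\{\iota=i,\rho=r\mid\mathcal F'\}\le\frac c{\sqrt m}. \tag{12}$$

Let $A\in\mathcal F$ be the event that the labels are regular, $\xi$ lies in a cell, and $\theta\le u\le1-\theta$. We claim that there is a constant $\theta=\theta(\alpha)\in(0,1/2)$ with

$$\mathbf P(A)\ge0.9 . \tag{13}$$

Indeed, $g_\sigma\ge1/2$, so $|\xi-\alpha|\le c/\sqrt n$ with probability at least $0.95$. This interval is covered by at most $c/(h\sqrt n)$ cells. For regular labels, each cell has at most $4\theta nh+1$ ranks $r$ with $r/n_i\notin[\theta,1-\theta]$. By (12), these ranks have total probability at most $c(\theta+1/(nh))$, and (13) follows.

Let $\tau=1$ if $Z_n\le x^*$ and $\tau=-1$ otherwise. Given $\mathcal F$, the sign $\tau$ is a function of $M_N$ and $U^+=(U_t)_{t>N}$. We show that with probability bounded away from zero, $Z_n$ and $\xi$ lie on opposite sides of $x^*$.

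*The third step* proves part a). For a small constant $\gamma\in(0,1)$ let

$$h=\frac{\gamma\log n}{B\sqrt n},\qquad m=\lfloor n/1600\rfloor .$$

Then (11) holds. For $1\le r\le n_i$ put

$$X_{i,r}=\sum_{t\le N,\,L_t=i}\left(1_{\{U_t\le r/n_i\}}-r/n_i\right),\qquad V_{i,r}=\mathbf E\left\{\left(\mathbf E\{X_{i,r}\mid M_N,\mathcal F'\}\right)^2\,\middle|\,\mathcal F'\right\}.$$

For regular labels we apply Lemma 1 conditionally on $\mathcal F'$. In each cell we use a rank $r$ which maximizes $V_{i,r}$, and we use the powers of two in $[n^{1-2\nu},n/2]$. Their number is at least $\nu\log n$, so

$$\sum_i\max_rV_{i,r}\le\frac{6nhB}{\nu\log n}.$$

Together with (12) and $n_i\le2nh$, this yields

$$\mathbf E\{1_AV_{\iota,\rho}\}\le\frac c{\sqrt m}\cdot2nh\cdot\frac{6nhB}{\nu\log n}\le c\gamma\,nh. \tag{14}$$

Let $X=\sum_{t\le n,\,L_t=\iota}(1_{\{U_t\le u\}}-u)$. Since $n_\iota u=\rho$, we have $\xi\le x^*$ if and only if $X\ge0$. On $A$ and given $\mathcal F$, the variable $X$ is a centered binomial with variance

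$$s^2=n_\iota u(1-u)\ge\theta nh/4\to\infty .$$

By the central limit theorem and uniform integrability, $\mathbf E\{|X|/s\mid\mathcal F\}$ tends to $\sqrt{2/\pi}$ uniformly on $A$. It is therefore eventually at least $3/4$.

On $A$, the conditional variance of $X-X_{\iota,\rho}$ is $s^2m_\iota/n_\iota\le4s^2m/n\le s^2/400$. Since $\beta=0$, the vector $U^+$ is independent of $(X_{\iota,\rho},M_N)$ given $\mathcal F$. Hence $\mathbf E\{\tau X_{\iota,\rho}\mid\mathcal F\}\le V_{\iota,\rho}^{1/2}$. By (14), for small $\gamma$,

$$\mathbf E\{1_A\,\tau X/s\}\le0.05+c\sqrt{\gamma/\theta}\le0.075 .$$

Let $A'\subseteq A$ be the event that exactly one of $Z_n\le x^*$ and $\xi\le x^*$ holds. On $A$ we have $\tau X=|X|-2|X|1_{A'}$. By (13) and the Cauchy-Schwarz inequality,

$$0.075\ge0.9\cdot0.75-2\sqrt{\mathbf P(A')}.$$

Thus $\mathbf P(A')\ge0.09$. On $A'$ we have $|Z_n-\xi|\ge|\xi-x^*|$.

Given $\mathcal F$, the density of $(\xi-x_\iota)/h$ at $y$ is $n_\iota\mathbf P\{\mathrm{Bin}(n_\iota-1,y)=\rho-1\}$. On $A$ this is at most $c\sqrt{nh/\theta}$ for $|y-u|\le\theta/2$. For a small constant $\gamma'>0$ it follows that

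$$\mathbf P\left(A\cap\{|\xi-x^*|\le\gamma'\sqrt{h/n}\}\right)\le c\gamma'/\sqrt\theta\le0.04 .$$

Hence, with probability at least $0.05$,

$$|Z_n-\xi|>\gamma'\sqrt{h/n}=\gamma'\sqrt\gamma\;n^{-3/4}(B/\log n)^{-1/2}.$$

*The fourth step* starts the proof of part b) by showing that $\tau$ carries little information about $\sigma_\iota$. For a new small constant $\gamma\in(0,1)$ let

$$h=\gamma(nB)^{-2/(2p+1)},\qquad m=\lceil(nhB)^2/\gamma\rceil .$$

Then

$$\left(\frac{(nB)^{-2p/(2p+1)}}{n^{-3/4}B^{-1/2}}\right)^4=n\,(h/\gamma)^{2p-1}.$$

Let $c_3\ge4$ be the constant chosen in the fifth step. If $nh^{2p-1}<c_3$, then b) follows from a) after decreasing $c_2$. So assume that $nh^{2p-1}\ge c_3$.

We have $nh\ge\gamma(n/B^2)^{1/3}\ge n^{3\nu}$ and $mh^{2p-1}\le2\gamma^{2p}\le2\gamma^2$. Therefore $(nh)^2\le m\le2n/c_3\le n/2$, and (11) holds.

In the next two displays, information is computed under the conditional law given $\mathcal F'$. Put

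$$\Lambda_i=I(\sigma_i;M_N,U^+)=I(\sigma_i;U^+)+I(\sigma_i;M_N\mid U^+).$$

The divergence of the density $1\pm\beta\sin(2\pi u)$ from the uniform density is at most $\beta^2$. So the first term is at most $m_i\beta^2$. The signs remain independent given $U^+$, and hence

$$\sum_iI(\sigma_i;M_N\mid U^+)\le I(\sigma;M_N\mid U^+)\le B .$$

Given the order statistics, $\iota$ and $n_\iota$ are fixed and the order of arrival is uniform. Thus $m_\iota$ has conditional mean $n_\iota m/n$, and

$$\mathbf E\{1_Am_\iota\}\le\mathbf E\{1_{\{n_\iota\le2nh\}}m_\iota\}\le2mh .$$

With (12) we conclude, for small $\gamma$,

$$\mathbf E\{1_A\Lambda_\iota\}\le2mh\beta^2+\frac{c\,nhB}{\sqrt m}\le4\gamma^2+c\sqrt\gamma\le\frac1{200}.$$

The conditional laws given $\mathcal F'$ and given $\mathcal F$ agree, so Pinsker's inequality gives $\mathbf P\{\tau=\sigma_\iota\mid\mathcal F\}\le1/2+\sqrt{\Lambda_\iota/2}$ on $A$. By (13) and Jensen's inequality,

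$$\mathbf P(A\cap\{\tau\ne\sigma_\iota\})\ge0.45-0.05=0.4 . \tag{15}$$

*The fifth step* shows that $\sigma_\iota$ usually determines the side of $x^*$ on which $\xi$ lies. The relative positions in cell $\iota$ have the distribution function

$$\Gamma(y)=y+\beta\sigma_\iota\sin^2(\pi y)/\pi .$$

Let $u^*=(\xi-x_\iota)/h$. Given $\mathcal F$ and $\sigma$, the variable $\Gamma(u^*)$ has the Beta$(\rho,n_\iota-\rho+1)$ distribution. So on $A$,

$$\mathbf E\{(\Gamma(u^*)-u)^2\mid\mathcal F,\sigma\}\le1/n_\iota\le2/(nh).$$

Put $d=\beta\sin^2(\pi\theta)/\pi$. If $c_3$ is large enough, depending on $a_0$ and $\theta$, then

$$\mathbf P\left(A\cap\{|\Gamma(u^*)-u|\ge d/2\}\right)\le\frac8{nhd^2}\le\frac{8\pi^2}{a_0^2\sin^4(\pi\theta)\,c_3}\le0.1 .$$

On $A$ we have $\sigma_\iota(\Gamma(u)-u)\ge d$. Outside the exceptional event just bounded, it follows that $\sigma_\iota(\Gamma(u)-\Gamma(u^*))>d/2$. Since $0<\Gamma'\le2$, this implies $\sigma_\iota(x^*-\xi)>hd/4$. If also $\tau\ne\sigma_\iota$, then $\sigma_\iota(Z_n-x^*)\ge0$. By (15), with probability at least $0.3$,

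$$|Z_n-\xi|>\frac{hd}4=\frac{a_0\gamma^p\sin^2(\pi\theta)}{4\pi}\,(nB)^{-2p/(2p+1)} .$$

This probability is an average over $\sigma$, so the same bound holds for at least one density $g_\sigma$. $\square$
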